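\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Imop}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\wind}{wind}
\newcommand{\R}{\mathbb R}

\title{Fibers of Positive-Jacobian Networks: Unbounded at Width $n+7$ for Softplus, with Bounds for the Sigmoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Jiang proved that a one-hidden-layer network $\R^n\to\R^n$ with positive Jacobian determinant is injective if it has at most $n+1$ hidden neurons. This holds for every $C^1$ activation with positive derivative. We ask how many preimages a point can have at width $n+k$. For softplus, ELU and the exponential, we construct positive-Jacobian networks of width $n+7$ in which one point has at least $\lfloor n/2\rfloor$ preimages. Thus their theorem has no dimension-free extension to seven extra neurons, even with ``injective'' weakened to ``boundedly many-to-one''. For the logistic sigmoid, we determine the largest number of preimages among planar positive-Jacobian networks of width $N$ with pairwise linearly independent input weights: it is $2\lfloor N/2\rfloor-1$. We also prove the dimension-free bound $(3k)^{2k}$ for positive-Jacobian sigmoid networks in which neither weight matrix has a vanishing maximal minor. Whether such a bound exists for all sigmoid weights is left open.
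\end{abstract}

\section{From Injectivity to the Number of Preimages}

A map with positive Jacobian determinant is one-to-one near every point, but its fibers may still be large. The \emph{Neural Jacobian Conjecture} (NJC) of Chen and Jiang \cite{CJ} predicts that one-hidden-layer sigmoid networks $\R^n\to\R^n$ with positive Jacobian determinant are injective. They proved this for width $N\le n+1$, noted that their proofs cover other increasing activations, and left $N\ge n+2$ open.

Their theorem involves only the \emph{excess width} $k=N-n$, and not the dimension. A natural extension would therefore bound the number of preimages in terms of $k$ alone. We obtain three results on this question, all for networks with positive Jacobian determinant.

\begin{itemize}[leftmargin=2em]
\item \textbf{No bound at fixed excess.} For softplus, ELU and the exponential, width $n+7$ allows $\lfloor n/2\rfloor$ preimages (Theorem~\ref{thm:seven}). For fixed $k\ge7$, width $n+k$ allows on the order of $n^{\lfloor k/7\rfloor}$ or more. For the exponential, this exponent is optimal up to a constant factor.
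\item \textbf{An exact count in the plane.} For planar sigmoid networks with pairwise linearly independent input weights, the maximum is $2\lfloor N/2\rfloor-1$ (Theorem~\ref{thm:plane}). In particular the NJC is false, and any bound valid for all sigmoid networks must be at least exponential in $k$.
\item \textbf{A bound in general position.} For sigmoid networks whose weight matrices have no vanishing maximal minor, there are at most $(3k)^{2k}$ preimages, in every dimension (Theorem~\ref{thm:generic}).
\end{itemize}

\paragraph{Earlier work and the ideas borrowed from it.}
Apart from \cite{CJ}, the closest work concerns the exponential activation, for which a fiber is the set of positive solutions of a fewnomial system. Bihan and Sottile \cite{BS} bounded the number of nondegenerate solutions by $O_k(n^k)$. Bihan, Rojas and Sottile \cite{BRS} reached this order with product systems, and Bihan \cite{Bi} recently constructed systems with $\binom{n+k}{n}$ solutions. Those constructions impose no condition on the Jacobian away from the solutions. At the other extreme, if the Jacobian is nonsingular for \emph{all} positive rescalings of the neurons, then the map is injective \cite{MFR}. Our hypothesis lies between the two.

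We use Gale duality as in \cite{BS}, products as in \cite{BRS}, and the sign argument of \cite{MFR}. Placing solutions at widely separated scales is the idea of Viro's method; see \cite{St}. The signed count of cones in Section~\ref{sec:generic} is the degree of a multi-fan in the sense of \cite{HM}.

\section{The Fiber Problem}

\subsection{Function class and notation}

An \emph{activation} is a $C^1$ function $\phi:\R\to\R$ with $\phi'>0$. The logistic sigmoid is $\sigma(t)=1/(1+e^{-t})$, and it satisfies $1/\sigma'(t)=2+2\cosh t$.

\begin{definition}
The class $\mathcal N^+_{n,N}(\phi)$ consists of the maps
\[
F(x)=A\phi(Bx+c)+b,\qquad A\in\R^{n\times N},\quad B\in\R^{N\times n},
\]
with $\det DF>0$ on $\R^n$. The columns $a_j$ of $A$ are the \emph{output weights}, and the rows $b_j$ of $B$ are the \emph{input weights}. Put
\[
\mu(F)=\sup_y\#F^{-1}(y),\qquad M_\phi(n,N)=\sup\{\mu(F):F\in\mathcal N^+_{n,N}(\phi)\}.
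\]
\end{definition}

The output bias $b$ does not affect $\mu(F)$, so we discard or change it freely. The theorem of \cite{CJ} says that $M_\phi(n,n)=M_\phi(n,n+1)=1$.

Adding a neuron with output weight zero shows that $M_\phi(n,N)$ is nondecreasing in $N$. Cartesian products of networks give
\begin{equation}\label{eq:product}
M_\phi(n_1+n_2,N_1+N_2)\ge M_\phi(n_1,N_1)\,M_\phi(n_2,N_2).
\end{equation}
If a point has $m$ preimages, then all nearby points have at least $m$, by the inverse function theorem. Upper bounds therefore need only be proved for a dense set of targets.

For functions of $(u,x)\in\R^2$ we write $\{f,g\}=f_ug_x-f_xg_u$. If $V_i\in\R^2$, the Jacobian determinant of $\sum_iV_if_i$ is $\sum_{i<j}\det(V_i,V_j)\{f_i,f_j\}$.

\subsection{A geometric reformulation}\label{sec:gale}

Let $F\in\mathcal N^+_{n,n+k}(\phi)$ with $b=0$ and $k\ge1$. Both $A$ and $B$ have rank $n$. Choose $N\times k$ matrices $K$ and $\Lambda$ whose columns are bases of $\ker A$ and $(\Imop B)^\perp$, and denote their rows by $\kappa_i,\lambda_i\in\R^k$.

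For $p\in\R^N$, the relation $\phi(Bx+c)=p+Kt$ identifies $F^{-1}(Ap)$ with the set of $t\in\R^k$ such that $p+Kt\in\phi(\R)^N$ and
\begin{equation}\label{eq:gale}
\sum_i\lambda_i\,\phi^{-1}(p_i+\kappa_i\cdot t)=\Lambda^Tc.
\end{equation}
For a positive diagonal matrix $D$, each of $ADB$ and $\Lambda^TD^{-1}K$ is singular exactly when $D\Imop B\cap\ker A\ne0$. Hence $\det(\Lambda^T\diag(1/\phi'(z_i))K)$ has constant nonzero sign for $z\in c+\Imop B$. After negating a column of $\Lambda$ if necessary, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\sum_{|I|=k}\det\Lambda_I\det K_I\prod_{i\in I}\frac1{\phi'(z_i)}>0
\qquad(z\in c+\Imop B).
\end{equation}
At a solution of \eqref{eq:gale}, this sum is the Jacobian determinant of the left side of \eqref{eq:gale}.

\section{Unbounded Fibers at Fixed Excess Width}

\subsection{The case \texorpdfstring{$N=n+7$}{N=n+7}}

\begin{definition}
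An activation is of \emph{softplus type} if it is convex and, for some $C\ge1$,
\begin{equation}\label{eq:type}
e^{-t}\le\frac1{\phi'(t)}\le e^{-t}+C\qquad(t\in\R).
\end{equation}
\end{definition}

Examples are softplus $\log(1+e^t)$, the exponential $e^t$, and ELU, which is $e^t-1$ for $t\le0$ and $t$ for $t\ge0$. For these, $1/\phi'$ equals $e^{-t}+1$, $e^{-t}$ and $\max(e^{-t},1)$ respectively.

\begin{theorem}\label{thm:seven}
If $\phi$ is of softplus type, then $M_\phi(n,n+7)\ge\lfloor n/2\rfloor$ for every $n\ge2$.
\end{theorem}

Throughout the proof we normalize $\phi(-\infty)=0$. Integrating the bounds on $\phi'$ in \eqref{eq:type} shows that
\begin{equation}\label{eq:tail}
\frac{e^t}{1+Ce^t}\le\phi'(t)\le e^t,\qquad \frac{e^t}{1+Ce^t}\le\phi(t)\le e^t.
\end{equation}

\subsubsection{First step: from planar functions to a network}

The following lemma joins any number of planar functions into one network without increasing the excess width.

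\begin{lemma}\label{lem:lift}
Let $g_1,\dots,g_m,h_1,\dots,h_m:\R^2\to\R$ be linear combinations of the same $k$ neurons, and suppose that $\{g_i,h_j\}>0$ on $\R^2$ for all $i,j$. Let $w_1,\dots,w_m>0$ and $\gamma\in\R$, and put $E=\{\xi\in\R^m:\sum_iw_i\xi_i=\gamma\}$. Define
\[
F(v,\xi,\eta)=\bigl(\phi(\xi_i)+g_i(v),\ \phi(\eta_i)-h_i(v)\bigr)_{i=1}^m,
\qquad (v,\xi,\eta)\in\R^2\times E\times E.
\]
In suitable affine coordinates on its domain, $F\in\mathcal N^+_{2m,2m+k}(\phi)$.
\end{lemma}

\begin{proof}
The domain has dimension $2+2(m-1)=2m$, and there are $2m+k$ neurons. Suppose $DF$ annihilates a tangent vector $(\dot v,\dot\xi,\dot\eta)$. Then
\[
\phi'(\xi_i)\dot\xi_i=-\nabla g_i\cdot\dot v,\qquad \phi'(\eta_j)\dot\eta_j=\nabla h_j\cdot\dot v.
\]
Since $\sum w_i\dot\xi_i=\sum w_j\dot\eta_j=0$, the vector $\dot v$ is orthogonal to both
\[
\sum_i\frac{w_i}{\phi'(\xi_i)}\nabla g_i
\qquad\text{and}\qquad
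\sum_j\frac{w_j}{\phi'(\eta_j)}\nabla h_j.
\]
The determinant of these two vectors is a positive combination of the brackets $\{g_i,h_j\}$. Thus $\dot v=0$, and then $\dot\xi=\dot\eta=0$. So $\det DF$ never vanishes, and it is positive for one orientation of the domain.
\end{proof}

\subsubsection{Second step: planar functions at separated scales}

Fix $\varepsilon=1/100$. For $\tau>0$, define
\begin{align*}
\pi_\tau(x)&=\tau^{5/2}\Bigl(-\varepsilon\frac{\phi(x)}{\tau}+\frac{\phi(2x)}{2\tau^2}-\frac{\phi(3x)}{3\tau^3}\Bigr),
&G_\tau(u,x)&=\pi_\tau(x)+\phi(u),\\
\rho_\tau(x)&=\tau^{7/2}\Bigl(\frac{\phi(3x)}{3\tau^3}-\frac{\phi(4x)}{4\tau^4}+\varepsilon\frac{\phi(5x)}{5\tau^5}\Bigr),
&H_\tau(u,x)&=\rho_\tau(x)+\phi(u+x).
\end{align*}
All these functions use the same seven neurons, with preactivations $x,2x,3x,4x,5x,u,u+x$.

\begin{lemma}\label{lem:pairs}
There are $R_0>1$ and $\tau_0>0$ such that $\{G_\tau,H_{\tau'}\}>0$ on $\R^2$ whenever $\tau,\tau'\in(0,\tau_0]$ are equal or differ by a factor of at least $R_0$.
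\end{lemma}

\begin{proof}
Put $s=e^x$, and write $1/\phi'(t)=e^{-t}+\omega(t)$ with $0\le\omega\le C$. Direct differentiation gives
\begin{equation}\label{eq:bracket}
\frac{\{G_\tau,H_{\tau'}\}}{\phi'(u)\phi'(u+x)}
=1+e^{-u}\Bigl(\frac{\rho'_{\tau'}}s-\pi'_\tau\Bigr)+\omega(u+x)\rho'_{\tau'}-\omega(u)\pi'_\tau.
\end{equation}
It is therefore enough to prove that, for all $x$,
\begin{equation}\label{eq:goal}
\frac{\rho'_{\tau'}}s\ge\pi'_\tau,\qquad \pi'_\tau<\frac1{2C},\qquad \rho'_{\tau'}>-\frac1{2C}.
\end{equation}
With $d_l=\phi'(lx)$, the two derivatives are
\[
\pi'_\tau=-\varepsilon\tau^{3/2}d_1+\tau^{1/2}d_2-\tau^{-1/2}d_3,\qquad
\rho'_\tau=\tau^{1/2}d_3-\tau^{-1/2}d_4+\varepsilon\tau^{-3/2}d_5.
\]
Let $\delta=\varepsilon/2$ and, for $r>0$, set
\[
\alpha(r)=r^{-1/2}-(1-\delta)\bigl(r^{1/2}+\varepsilon r^{-3/2}\bigr),\qquad \beta(r)=-\alpha(1/r).
\]
Since $(1-\delta)\varepsilon>\delta$,
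\[
\beta(r)-\alpha(r)=(1-\delta)\varepsilon\bigl(r^{3/2}+r^{-3/2}\bigr)-\delta\bigl(r^{1/2}+r^{-1/2}\bigr)>0.
\]
Moreover $\alpha(r)\to-\infty$ as $r\to0$ and as $r\to\infty$. Choose $a\ge1$ with $\alpha\le a$, so that $\beta\ge-a$. Choose $R_0>1$ such that $\alpha<-a$, and hence $\beta>a$, outside $(R_0^{-1/2},R_0^{1/2})$. If $r$ and $r'$ differ by a factor of at least $R_0$, one of them lies outside this interval, and again $\beta(r')>\alpha(r)$.

Fix $s_0\in(0,1)$ with $Cs_0\le\delta$ and $Cas_0<1/2$.

\emph{Case 1: $s\le s_0$.} By \eqref{eq:tail}, $(1-\delta)s^l\le d_l\le s^l$. Hence
\[
\pi'_\tau\le s^{5/2}\alpha(s/\tau),\qquad \rho'_{\tau'}\ge s^{7/2}\beta(s/\tau').
\]
The first inequality of \eqref{eq:goal} follows from $\beta(s/\tau')>\alpha(s/\tau)$. The other two follow from $\alpha\le a$, $\beta\ge-a$ and $as_0<1/(2C)$.

\emph{Case 2: $s\ge s_0$.} The ratios $d_2/d_3$ and $d_4/d_5$ are at most $1$ for $x\ge0$, by convexity, and they are continuous on $[\log s_0,0]$. So they are bounded. If $\tau_0$ is small enough, then
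\[
\pi'_\tau<\tau^{-1/2}(\tau d_2-d_3)<0,\qquad
\rho'_{\tau'}>\tau'^{-3/2}(\varepsilon d_5-\tau'd_4)>0,
\]
and \eqref{eq:goal} holds.
\end{proof}

\subsubsection{Third step: one preimage at each scale}

\begin{proof}[Proof of Theorem~\ref{thm:seven}]
By \eqref{eq:product} and $M_\phi(1,1)=1$, we may assume $n=2m$.

\emph{A model zero.} Let
\[
P(r)=-\varepsilon r+\frac{r^2}2-\frac{r^3}3,\qquad Q(r)=\frac{r^3}3-\frac{r^4}4+\varepsilon\frac{r^5}5.
\]
For $R>1$, $d\in\mathbb Z$ and $r,z>0$, put
\[
p_d(r,z)=P(R^{-d}r)+R^{-5d/2}z,\qquad q_d(r,z)=Q(R^{-d}r)+R^{-7d/2}rz.
\]
The polynomial
\[
Q(r)-rP(r)=r^2\Bigl(\varepsilon-\frac r6+\frac{r^2}{12}+\frac{\varepsilon r^3}5\Bigr)
\]
is negative at $3/2$ and positive at $2$, so it has a root $r_0\in(3/2,2)$. Then $z_0=-P(r_0)$ is positive, and $p_0=q_0=0$ at $(r_0,z_0)$. This zero is nondegenerate, because
\[
\partial_zp_0\,\partial_rq_0-\partial_rp_0\,\partial_zq_0=z+\varepsilon(r+r^4)>0.
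\]
Choose a small closed disc $\mathbb D\subset(1,3)\times(0,\infty)$ centered at $(r_0,z_0)$, on which
\[
\Phi=\bigl(\log(1-p_0),\ \log(1+q_0)\bigr)
\]
is defined and has no other zero. Since $\Phi$ has degree $\pm1$ there, every continuous map that is uniformly close enough to $\Phi$ on $\mathbb D$ has a zero in $\mathbb D$.

\emph{Choice of $R$.} For $1\le j\le m$, consider
\[
\Phi_j=\sum_{d=1-j}^{m-j}R^{d/2}\bigl(\log(1-p_d),\ \log(1+q_d)\bigr).
\]
Let $R\to\infty$; the following estimates are uniform on $\mathbb D$. For $d>0$, both $p_d$ and $q_d$ are $O(R^{-d})$, so the corresponding term is $O(R^{-1/2})$. For $d<0$,
\[
1-p_d=R^{3|d|}\bigl(r^3/3+o(1)\bigr),\qquad 1+q_d=R^{5|d|}\bigl(\varepsilon r^5/5+o(1)\bigr),
\]
so the term is defined and is $O(R^{-1/2}\log R)$. Thus $\Phi_j\to\Phi$. Fix $R>\max(R_0,3)$ so large that, for every $j$, all continuous maps close enough to $\Phi_j$ have a zero in $\mathbb D$.

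\emph{The network.} For small $\nu>0$ and $1\le i\le m$, put
\[
\tau_i=\nu R^i,\qquad w_i=R^{i/2},\qquad g_i=\tau_i^{-5/2}G_{\tau_i},\qquad h_i=\tau_i^{-7/2}H_{\tau_i}.
\]
By Lemma~\ref{lem:pairs}, we can apply Lemma~\ref{lem:lift} to the functions $\nu g_i$ and $\nu h_i$, with $\gamma=(\sum_iw_i)\log\nu$. This gives $F\in\mathcal N^+_{2m,2m+7}(\phi)$.

The equation $F=(\nu,\dots,\nu)$ says that $\phi(\xi_i)=\nu(1-g_i)$ and $\phi(\eta_i)=\nu(1+h_i)$. So $(u,x)$ extends to a preimage whenever these values are positive and
\begin{equation}\label{eq:reduced}
\sum_{i=1}^m R^{i/2}\Bigl(\phi^{-1}\bigl(\nu(1-g_i)\bigr)-\log\nu,\ \ \phi^{-1}\bigl(\nu(1+h_i)\bigr)-\log\nu\Bigr)=0.
\end{equation}
Fix $j$, and substitute $e^x=\tau_jr$ and $e^u=\tau_j^{5/2}z$ with $(r,z)\in\mathbb D$. As $\nu\to0$, \eqref{eq:tail} gives
\[
g_i\to p_{i-j},\qquad h_i\to q_{i-j}
\]
uniformly on $\mathbb D$. It also gives $\phi^{-1}(\nu y)-\log\nu\to\log y$, uniformly for $y$ in compact subsets of $(0,\infty)$. Hence $R^{-j/2}$ times the left side of \eqref{eq:reduced} converges uniformly to $\Phi_j$.

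For small $\nu$, equation \eqref{eq:reduced} therefore has a solution with $\tau_j<e^x<3\tau_j$ for each $j$. These $m$ solutions are distinct because $R>3$.
\end{proof}

The proof shows why the excess stays fixed. Each new scale adds two neurons and two dimensions, while all scales share the seven planar neurons.

\subsection{The case \texorpdfstring{$N=n+k$}{N=n+k}}

\begin{corollary}
Let $\phi$ be of softplus type, let $k\ge7$, and put $r=\lfloor k/7\rfloor$. For $n\ge2r$,
\[
M_\phi(n,n+k)\ge\Bigl\lfloor\frac n{2r}\Bigr\rfloor^{r}.
\]
For the exponential one also has $M_{\exp}(n,n+k)<\frac{e^2+3}4\,2^{\binom k2}n^k$.
\end{corollary}

\begin{proof}
For the lower bound, take the product of $r$ networks from Theorem~\ref{thm:seven}, each of dimension $2\lfloor n/(2r)\rfloor$. Fill the remaining dimensions with single neurons, and the remaining width with neurons of output weight zero.

For $n,k\ge2$, a system of $n$ polynomials in $n$ variables, with real exponents and $n+k+1$ monomials in total, has fewer than $\frac{e^2+3}42^{\binom k2}n^k$ nondegenerate positive solutions \cite{BS}. For the exponential, $F(x)=y$ is such a system in $e^{x_1},\dots,e^{x_n}$, and all its solutions are nondegenerate.
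\end{proof}

\section{Fibers of Sigmoid Networks}

\subsection{The case \texorpdfstring{$n=2$}{n=2}}

\begin{theorem}\label{thm:plane}
Let $N\ge2$. Among the networks in $\mathcal N^+_{2,N}(\sigma)$ with pairwise linearly independent input weights, the maximum of $\mu(F)$ is $2\lfloor N/2\rfloor-1$.
\end{theorem}

\subsubsection{Upper bound: the polygon at infinity}

Replace $\sigma$ by the odd function $\sigma-\frac12$, and discard the output bias. After reordering the neurons and changing their signs, we may assume the following. As a unit vector $e$ makes a suitable counterclockwise half-turn, the numbers $b_1\cdot e,\dots,b_N\cdot e$ pass from negative to positive in this order. Let $\Gamma$ be the closed polygon with vertices
\[
v_l=\frac12\Bigl(\sum_{j\le l}a_j-\sum_{j>l}a_j\Bigr),\qquad v_{l+N}=-v_l\qquad(0\le l\le N).
\]

\begin{lemma}\label{lem:wind}
If $y\notin\Gamma$, then $\#F^{-1}(y)=\wind(\Gamma,y)$.
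\end{lemma}

\begin{proof}
Cut the unit circle into $2N$ closed arcs, each containing exactly one zero of $\prod_j b_j\cdot e$, in its interior. Dilate by $T\to\infty$. On each arc, all neurons but one converge uniformly to $\pm\frac12$. The image of the arc thus lies within $o(1)$ of the corresponding edge of $\Gamma$, and its endpoints tend to those of the edge.

For large $T$, the image of the circle is therefore homotopic to $\Gamma$ in $\R^2\setminus\{y\}$. Its winding number counts the preimages in the disc, since each has index $+1$.
\end{proof}

Suppose no vertex lies on the horizontal axis. Write $v_l=(\xi_l\eta_l,\eta_l)$ and $\omega_l=1/|\eta_l|$. Call $l\in\{1,\dots,N\}$ a \emph{crossing} if $\eta_{l-1}\eta_l<0$, and in that case put
\[
t_l=\frac{\xi_l-\xi_{l-1}}{\omega_{l-1}+\omega_l}.
\]
The edge $[v_{l-1},v_l]$ meets the axis at $t_l\sgn\eta_l$. The opposite edge meets it at the opposite point and in the opposite direction. Counting intersections with a horizontal ray gives, for $y=(y_1,0)\notin\Gamma$ with $y_1>0$,
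\begin{equation}\label{eq:cross}
\wind(\Gamma,y)=\sum_{\text{crossings }l,\ |t_l|>y_1}\sgn t_l.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:plane}]
Take $y\ne0$ outside $\Gamma$, and rotate so that $y=(y_1,0)$ with $y_1>0$. A small centrally symmetric perturbation of $\Gamma$ moves the vertices off the axis and preserves the winding number.

Since $\eta_N=-\eta_0$, the number of crossings is odd. By \eqref{eq:cross}, the bound holds unless $N$ is odd and every $l$ is a crossing. Suppose that in this case the winding number is at least $N-1$. Then there is an index $j$ such that $t_l>y_1$ for $l\ne j$, and $t_j>-y_1$. Using $\xi_N=\xi_0$, $\omega_N=\omega_0$ and $N\ge3$, we get
\[
0=\sum_{l=1}^Nt_l(\omega_{l-1}+\omega_l)>2y_1\Bigl(\sum_{l=1}^N\omega_l-\omega_{j-1}-\omega_j\Bigr)>0,
\]
a contradiction.
\end{proof}

\subsubsection{Lower bound: differences of adjacent neurons}

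Let $N\ge4$ be even. On the $(u,x)$-plane, put
\[
z_j=u+jx,\qquad s_j=\sigma'(z_j),\qquad \psi_l=\sigma(z_l)-\sigma(z_{l+1}),
\]
so that $\{\sigma(z_i),\sigma(z_j)\}=(j-i)s_is_j$. Also put
\[
e_l=s_ls_{l+1},\qquad E_l=e_l+e_{l+1},\qquad \theta=\tanh^2(x/2).
\]
Since $\log\sigma'$ is concave,
\begin{equation}\label{eq:logconc}
s_is_j\le\sqrt{e_ie_{j-1}}\qquad(i<j).
\end{equation}

\begin{lemma}\label{lem:est}
For indices $l,l'\in\{1,\dots,N-1\}$, with implied constants depending only on $N$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\{\psi_l,\psi_{l+1}\}\ge\theta E_l$ for $l\le N-2$;
\item $\{\psi_l,\psi_{l'}\}=O\bigl(\theta\sqrt{E_lE_{l'-1}}\bigr)$ for $l'\ge l+2$;
\item $\{\sigma(z_1),\psi_l\}=(-1+O(|x|))\,\sigma'(u)^2$ for $|x|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\{\psi_l,\psi_{l+1}\}=E_l-2s_ls_{l+2}$. Using $1/s_j=2+2\cosh z_j$,
\[
\frac{\{\psi_l,\psi_{l+1}\}}{E_l}=\frac{\cosh z_{l+1}\,(\cosh x-1)}{1+\cosh z_{l+1}\cosh x}\ge\frac{\cosh x-1}{\cosh x+1}=\theta.
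\]
This proves (a).

The bracket in (b) is a combination, with bounded coefficients, of the products $s_is_j$ with $i\in\{l,l+1\}$ and $j\in\{l',l'+1\}$. For $|x|\ge1$, (b) therefore follows from \eqref{eq:logconc}.

Now let $|x|\le1$ and $s=\sigma'(u)$. Since $|\sigma''|\le\sigma'$ and $|\sigma'''|\le\sigma'$, each $s_j$ is comparable to $s$, and $s_j=s+jx\sigma''(u)+O(x^2s)$. Hence
\[
\partial_u\psi_l=-x\sigma''(u)+O(x^2s),\qquad \partial_x\psi_l=-s+O(|x|s).
\]
The main terms do not depend on $l$, so $\{\psi_l,\psi_{l'}\}=O(x^2s^2)$, which gives (b). Finally, $\{\sigma(z_1),\psi_l\}=s_1(\partial_x\psi_l-\partial_u\psi_l)$, which gives (c).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:plane}]
The cases $N=2,3$ are trivial. An odd width is obtained from the preceding even width by adding a neuron of output weight zero. So let $N\ge4$ be even.

For small $q>0$, and then much smaller $\delta>0$, define
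\[
F=\sum_{l=1}^{N-1}S_l\psi_l+\delta\Delta\,\sigma(z_1),\qquad S_l=(-1)^lq^{l^2}(l,1),\qquad\Delta=(0,-1).
\]
This network has the $N$ pairwise independent input weights $(1,j)$. Its Jacobian determinant is $J_0+\delta J_1$, where
\[
J_0=\sum_{l<l'}\det(S_l,S_{l'})\{\psi_l,\psi_{l'}\},\qquad
J_1=\sum_l(-1)^l\,l\,q^{l^2}\{\sigma(z_1),\psi_l\}.
\]
Put $\Omega_l=q^{l^2+(l+1)^2}E_l$. Since $\det(S_l,S_{l+1})=q^{l^2+(l+1)^2}$, the term of $J_0$ with $l'=l+1$ is at least $\theta\Omega_l$, by (a). By (b), a term with $l'\ge l+2$ is
\[
O\bigl(q^{l'-l-1}\theta\sqrt{\Omega_l\Omega_{l'-1}}\bigr).
\]
Fix $q$ so small that $J_0\ge\frac12\theta\sum_l\Omega_l$ and $q-2q^4+3q^9-\dots+(N-1)q^{(N-1)^2}>0$. Then $J_0\ge c_0\theta\sum_{l=1}^{N-1}e_l$ for some $c_0>0$.

By (c), there is $x_0>0$ such that $J_1>0$ for $|x|\le x_0$. For $|x|\ge x_0$, the factor $\theta$ is bounded below, while $J_1=O(\sum_le_l)$ by \eqref{eq:logconc}. Thus $\det DF>0$ on $\R^2$ for all small $\delta$.

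The neurons are already ordered as required for $\Gamma$, with the half-turn starting at $(-1,0)$. The vertices are
\[
v_0=(0,\delta/2),\qquad v_l=S_l+\delta\Delta/2\quad(1\le l\le N-1),\qquad v_N=-v_0.
\]
For small $\delta$, we have $\sgn\eta_l=(-1)^l$ for $l\le N-1$ and $\xi_0<\xi_1<\dots<\xi_{N-1}$. So $1,\dots,N-1$ are crossings with $t_l>0$. Since $N$ is even, $N$ is not a crossing. By \eqref{eq:cross} and Lemma~\ref{lem:wind}, the point $(y_1,0)$, translated by the constant used in centering, has exactly $N-1$ preimages for small $y_1>0$.
\end{proof}

Applying \eqref{eq:product} to $r$ of these networks gives the following.

\begin{corollary}\label{cor:sigmoid}
For $k\ge0$ and every integer $r$ with $1\le r\le n/2$,
\[
M_\sigma(n,n+k)\ge\Bigl(2\Bigl\lfloor\frac k{2r}\Bigr\rfloor+1\Bigr)^r.
\]
In particular, $M_\sigma(n,N)=\Omega(N^{\lfloor n/2\rfloor})$ for fixed $n\ge2$, and $M_\sigma(n,n+k)\ge3^{\lfloor k/2\rfloor}$ for $n\ge k$.
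\end{corollary}

\subsection{The case of weights in general position}\label{sec:generic}

\begin{theorem}\label{thm:generic}
Let $k\ge1$ and $F\in\mathcal N^+_{n,n+k}(\sigma)$. If all $n\times n$ minors of $A$ and of $B$ are nonzero, then $\mu(F)\le(3k)^{2k}$.
\end{theorem}

We use the notation of Section~\ref{sec:gale}. All $k\times k$ minors of $K$ are nonzero, since otherwise $\ker A$ would contain a nonzero vector supported on $n$ indices. The same holds for $\Lambda$. Call a $k$-set $I$ \emph{positive} if $\det\Lambda_I\det K_I>0$.

\begin{lemma}\label{lem:dominant}
Let $|I|=k$. Suppose that $\sum_iz_i\lambda_i=0$, with $|z_i|>1$ for $i\in I$ and $|z_i|\le1$ for $i\notin I$. Then $I$ is positive.
\end{lemma}

\begin{proof}
The vector $z$ lies in $\Imop B$. Evaluate \eqref{eq:CB} at $c+Tz$ and let $T\to\infty$. Since $1/\sigma'(t)$ is comparable to $e^{|t|}$, the term indexed by $I$ dominates all the others.
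\end{proof}

\subsubsection{Counting preimages by vertices}

A \emph{wall} is a pair $(i,\epsilon)$ with $\epsilon=\pm1$. It carries the affine function
\[
f_{i,-1}(t)=p_i+\kappa_i\cdot t\qquad\text{or}\qquad f_{i,+1}(t)=1-p_i-\kappa_i\cdot t.
\]
It suffices to bound $\#F^{-1}(Ap)$ for a dense set of $p$, so we assume that no $k+1$ of these functions have a common zero.

For a set $W$ of walls, let $\Pi_W=\{t:f_{i,\epsilon}(t)\ge0\text{ for }(i,\epsilon)\in W\}$. If $\Pi_W$ is bounded and nonempty, it is a simple $k$-dimensional polytope. A vertex $v$ lies on exactly $k$ walls $(i,\epsilon_i)$, whose indices form a $k$-set $I_v$. Let $C_v$ be the open cone spanned by the vectors $\epsilon_i\lambda_i$, $i\in I_v$. Put $\chi(v)=1$ if $I_v$ is positive, and $\chi(v)=-1$ otherwise.

Call $\xi\in\R^k$ \emph{generic} if it is not in the span of any $k-1$ of the $\lambda_i$. For such $\xi$, set
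\[
d(W)=\sum_{\substack{v\text{ vertex of }\Pi_W\\ \xi\in C_v}}\chi(v).
\]

\begin{lemma}\label{lem:degree}
If $\Pi_W$ is bounded, then $d(W)$ does not depend on the generic vector $\xi$. If $W$ is the set of all walls, then $d(W)=\#F^{-1}(Ap)$. If every $k$-set of indices occurring in $W$ is positive, then $d(W)\le1$.
\end{lemma}

\begin{proof}
Assume $\Pi_W\ne\emptyset$. On its interior, define
\[
\Psi=-\sum_{(i,\epsilon)\in W}\epsilon\lambda_i\log f_{i,\epsilon},\qquad\text{so that}\qquad
D\Psi=\sum_{(i,\epsilon)\in W}\frac{\lambda_i\kappa_i^T}{f_{i,\epsilon}}.
\]
Near a boundary point $t_0$, only the walls through $t_0$ contribute unbounded terms, and their vectors $\epsilon\lambda_i$ are linearly independent. Hence $\Psi$ is proper and has a degree. We compute it at $T\xi$ as $T\to\infty$.

If solutions of $\Psi=T\xi$ accumulate at $t_0$, then $\xi$ lies in the closed cone spanned by these vectors. By genericity, $t_0$ is a vertex $v$ with $\xi\in C_v$. Near such a vertex use the coordinates $w_i=-\log f_{i,\epsilon_i}$, $i\in I_v$. Then $\Psi$ is the invertible linear map $\sum w_i\epsilon_i\lambda_i$ plus a bounded map whose derivative tends to zero as $\min w_i\to\infty$. The contraction principle gives exactly one solution near $v$ for large $T$. By Cauchy--Binet, $\det D\Psi$ has sign $\chi(v)$ there. Thus $\deg\Psi=d(W)$.

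If $W$ contains all walls, then $\Psi$ is the left side of \eqref{eq:gale}, and all solutions of \eqref{eq:gale} have index $+1$. This proves the second claim.

Under the last hypothesis, Cauchy--Binet shows that the average of $D\Psi$ over any segment is invertible. So $\Psi$ is injective and $d(W)\le1$.
\end{proof}

\subsubsection{Reduction to few walls}

If $N<k(2k+2)$, there are at most $(2N)^k\le(8k^2)^k$ vertices, and Theorem~\ref{thm:generic} follows. So assume $N\ge k(2k+2)$.

Choose disjoint $k$-sets $H_1,\dots,H_{2k+1}$ successively, each maximizing $|\det\Lambda_I|$ among the indices not yet used. Let $H$ be their union and $L$ its complement, so that $|L|\ge k$. Cramer's rule gives the following.
\begin{itemize}[leftmargin=2.5em]
\item[$(*)$] For every $j\in L$ and every $a$, the coordinates of $\lambda_j$ in the basis $(\lambda_h)_{h\in H_a}$ lie in $[-1,1]$.
\end{itemize}
Let $S$ be a set of at most $k$ walls with distinct indices in $H$. Write $\widehat S$ for the union of $S$ with all walls whose index is in $L$. Then $\Pi_{\widehat S}$ is bounded.

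\begin{lemma}\label{lem:factorial}
For every such $S$, we have $0\le d(\widehat S)\le|S|!$.
\end{lemma}

\begin{proof}
Let $S=\{(h,\epsilon_h):h\in S^*\}$. Choose a generic vector
\[
\xi=-\sum_{h\in S^*}\epsilon_h\lambda_h+\zeta,
\]
where $\zeta$ has coordinates in $(-1,1)$ in every basis formed from the $\lambda_i$.

Let $S'\subseteq S$, and let $v$ be a vertex of $\Pi_{\widehat{S'}}$ with $\xi\in C_v$. Write $\xi=\sum_{i\in I_v}w_i\epsilon_i\lambda_i$ with $w_i>0$. Comparing the two expressions for $\xi$ gives
\[
\sum_{i\in I_v}(1+w_i)\epsilon_i\lambda_i+\sum_{h\in S^*\setminus I_v}\epsilon_h\lambda_h-\sum_{j\in I_v\cap L}\epsilon_j\lambda_j-\zeta=0.
\]
At least $k+1$ of the sets $H_a$ avoid $S^*$. Expand $\zeta$, and each vector of the third sum, in a different one of these bases. By $(*)$, the resulting relation satisfies the hypothesis of Lemma~\ref{lem:dominant}. Hence $\chi(v)=1$.

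So, for every $S'\subseteq S$, the number $d(\widehat{S'})$ counts the vertices of $\Pi_{\widehat{S'}}$ with $\xi\in C_v$. In particular it is nonnegative.

Suppose $S\ne\emptyset$. No counted vertex of $\Pi_{\widehat S}$ lies on all the walls of $S$, because the choice of $\zeta$ would then give $w_h<0$ for $h\in S^*$. Each counted vertex therefore remains a counted vertex after some wall of $S$ is deleted. This gives
\[
d(\widehat S)\le\sum_{S'\subset S,\ |S'|=|S|-1}d(\widehat{S'}).
\]

By induction, it remains to show $d(\widehat\emptyset)\le1$. For a $k$-set $I\subseteq L$, give each $\lambda_j$, $j\in I$, the coefficient $2$, and cancel it using two of the bases $H_a$ reserved for that $j$. By $(*)$ and Lemma~\ref{lem:dominant}, $I$ is positive. Now apply Lemma~\ref{lem:degree}.
\end{proof}

We use the Brianchon--Gram identity; see \cite{BR}. On the affine hull of a nonempty polytope $\Pi$,
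\[
\mathbf 1_\Pi=\sum_\varphi(-1)^{\dim\varphi}\,\mathbf 1_{T_\varphi}.
\]
The sum runs over the nonempty faces $\varphi$, including $\Pi$, and $T_\varphi$ is the intersection of the half-spaces of the facets containing $\varphi$.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Assume $F^{-1}(Ap)\ne\emptyset$. Let $\Pi$ be the polytope cut out by all walls with index in $H$. For a face $\varphi$ of $\Pi$, let $S_\varphi$ be the set of these walls that contain $\varphi$. We claim that
\begin{equation}\label{eq:BG}
\#F^{-1}(Ap)=\sum_\varphi(-1)^{\dim\varphi}\,d(\widehat{S_\varphi}).
\end{equation}
Compute all terms by Lemma~\ref{lem:degree}, using one generic $\xi$. Consider a point $v$ that lies on $k$ walls, satisfies the inequalities indexed by $L$, and has $\xi\in C_v$. Let $S$ be the set of its walls with index in $H$, and let $\Pi'$ be the intersection of $\Pi$ with these walls.

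The point $v$ contributes $\chi(v)$ to the left side exactly when $v\in\Pi'$. It contributes $\chi(v)$ to $d(\widehat{S_\varphi})$ exactly when $\varphi\subseteq\Pi'$ and $v\in T_\varphi$. If $\Pi'$ is empty, it contributes to neither side. Otherwise $v$ lies in the affine hull of $\Pi'$, because $\Pi$ is simple, and the Brianchon--Gram identity for $\Pi'$ shows that its contributions to the two sides agree. This proves \eqref{eq:BG}.

There are at most $\binom{2|H|}j$ faces with $|S_\varphi|=j$, and $|H|=k(2k+1)$. By Lemma~\ref{lem:factorial},
\[
\#F^{-1}(Ap)\le\sum_{j=0}^k\binom{2|H|}{j}j!\le(2|H|+1)^k\le(3k)^{2k}.\qedhere
\]
\end{proof}

\subsection{The sigmoid case with arbitrary weights remains open}

We do not know whether $\sup_nM_\sigma(n,n+k)$ is finite for every $k$. The proof of Theorem~\ref{thm:generic} needs general position both for the properness of $\Psi$ and for the boundedness of the auxiliary polytopes. Perturbing the weights does not remove this hypothesis, because it may destroy positivity of the Jacobian far from the origin.

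\section{Conclusion and Outlook}

The theorem of Chen and Jiang holds for all activations and all dimensions at once. In that generality it cannot be extended to seven extra neurons, even as a bound on the number of preimages. For the sigmoid, the largest planar fiber grows exactly as in Theorem~\ref{thm:plane} when the input weights are pairwise independent, and a dimension-free bound holds in general position.

We do not claim that seven is the least excess giving unbounded softplus fibers; that least value lies between $2$ and $7$. We also do not claim that $(3k)^{2k}$ is sharp.

\appendix
\section{Supplementary Remarks}

\begin{remark}[Why Theorem~\ref{thm:seven} does not cover the sigmoid]
For the sigmoid, $1/\sigma'(t)-e^{-t}=2+e^t$ is unbounded. The last two terms of \eqref{eq:bracket} then dominate as $u\to+\infty$, and positivity imposes the additional condition $s\rho'_{\tau'}\ge\pi'_\tau$. Our functions do not satisfy it. The construction thus relies on the activation saturating at only one end.
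\end{remark}

\begin{remark}[Dependence on $k$ in general position]
In the planar example, $a_j=S_j-S_{j-1}$ for $2\le j<N$, $a_N=-S_{N-1}$ and $a_1=S_1+\delta\Delta$. For small $q$ and $\delta$, the vector $a_j$ with $j\ge2$ is nearly parallel to $(j-1,1)$, the vector $a_1$ is nearly parallel to $(1,1)$, and $\det(a_1,a_2)>0$. So the output weights are pairwise independent. For even $k$, the optimal bound in Theorem~\ref{thm:generic} is therefore at least $k+1$. The product networks of Corollary~\ref{cor:sigmoid} are not in general position when $n\ge3$.
\end{remark}

\begin{thebibliography}{9}
\bibitem{BR} M.~Beck and S.~Robins, \emph{Computing the Continuous Discretely}, 2nd ed., Springer, 2015.
\bibitem{Bi} F.~Bihan, \emph{Polynomial systems with $\binom{n+k}{n}$ positive solutions}, arXiv:2612.02674.
\bibitem{BRS} F.~Bihan, J.~M.~Rojas and F.~Sottile, \emph{On the sharpness of fewnomial bound and the number of components of a fewnomial hypersurface}, arXiv:math/0701667.
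\bibitem{BS} F.~Bihan and F.~Sottile, \emph{New fewnomial upper bounds from Gale dual polynomial systems}, Mosc. Math. J. 7 (2007); arXiv:math/0609544.
\bibitem{CJ} X.~Chen and X.~Jiang, \emph{Moonshine: An autonomous mathematical research agent centered on conjecture generation}, arXiv:2606.10806.
\bibitem{HM} A.~Hattori and M.~Masuda, \emph{Theory of multi-fans}, Osaka J. Math. 40 (2003).
\bibitem{MFR} S.~M\"uller, E.~Feliu, G.~Regensburger, C.~Conradi, A.~Shiu and A.~Dickenstein, \emph{Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry}, Found. Comput. Math. 16 (2016); arXiv:1311.5493.
\bibitem{St} B.~Sturmfels, \emph{On the number of real roots of a sparse polynomial system}, Fields Inst. Commun. 3 (1994).
\end{thebibliography}

\end{document}
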